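# The total amount of branching in automata that maximize stochastic interaction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wennekers and Ay showed that a Markov transition which locally maximizes stochastic interaction, with $N$ binary internal units and a clamped periphery, has at most $N+1$ internal targets per state of positive probability. This allows exponentially many non-deterministic transitions in total. We prove for $N\ge2$ that all states of positive probability *together* have at most $2N-1$ more internal transitions than a deterministic automaton. The bound holds for every periphery and is attained for a suitable one.

We also treat optimization over stationary chains, which the earlier theorem does not cover. There the bound is $2N$. For large systems without input, this is the only restriction on the attractor graph, up to subdivision of edges. The internal conditional entropy of a stationary maximizer is at most $\frac12\ln N+O(1)$, which is attained up to an additive constant when $4$ divides $N$. A maximizer among stationary parallel chains has at most $2N$ branching states, but such a state can have $2^{N-2}$ targets. The upper bounds are proved for arbitrary finite alphabets.

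## 1 Introduction

Which kinds of dynamics arise when a recurrent network maximizes the interdependence of its units? For feedforward networks, questions of this type go back to the Infomax principle of Linsker (1988). Ay (2015, circulated since 2001) introduced a temporal measure of interdependence, *stochastic interaction*, which compares a Markov transition with the product of its single-unit transitions. Its maximization is called Temporal Infomax.

Ay & Wennekers (2003) proved that, in a local maximizer with $N$ binary units, each state of positive probability has at most $N+1$ targets. Wennekers & Ay (2005, Theorem 4.2 and Corollary 4.3) extended this to $N$ internal units driven by a clamped periphery. They deduced the entropy bound $\ln(N+1)$ and interpreted the maximizers as weakly non-deterministic automata.

Their theorem leaves two questions open. First, a bound for individual states does not limit how many states branch. It permits every one of the exponentially many states to do so. Second, the proof holds the state distribution fixed while the kernel varies. The simulations in the same paper use the stationary distribution, which moves with the kernel, and they use parallel kernels.

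The present paper answers both questions. Under the hypotheses of the earlier theorem, with $N\ge 2$, we bound the branching of every *set* of states and determine the exact maximum of the total. We then give bounds for stationary and for stationary parallel chains, together with constructions that attain them in large systems.

Several ideas come from earlier work. Support bounds by convexity at fixed marginals are due to Ay (2002) and Ay & Wennekers (2003). For the static theory see also Ay & Knauf (2006), Rauh (2011) and Alexandr & Hoşten (2023). The infinite slope of entropy at the boundary, which we use to verify examples, also underlies the optimality conditions of Matúš (2007). Our dimension count for stationary chains adapts an argument from Markov decision theory. Ross (1989) showed that a unichain problem with $k$ constraints has an optimal policy with at most $k$ randomizations, and Montúfar, Ghazi-Zahedi & Ay (2015) obtained related bounds under partial observation. Those results concern the existence of an optimal policy for a linear reward. Ours concern all local maximizers of a nonlinear function.

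Section 2 defines the optimization problems. Section 3 describes three explicit maximizers, and Section 4 states the theorems. A discussion follows in Section 5. All proofs, including those for the examples, are in the appendix.

## 2 Temporal Infomax with Fixed and Stationary Distributions

Let $V$ be a finite set of units with finite state sets $\Omega_\nu$ of size $n_\nu\ge2$. It consists of a possibly empty *periphery* $\partial$ and an *interior* $U=\{1,\dots,N\}$. We assume $N\ge2$ throughout. Global states are written $\omega=(z,a)\in\Omega_U\times\Omega_\partial$. For a fixed peripheral kernel $K^\partial$ we consider the kernels

$$K(z',a'\mid z,a)=K'(z'\mid z,a)\,K^\partial(a'\mid a). \tag{1}$$

We call $K'(\cdot\mid\omega)$ the *row* of $\omega$. The kernel $K'$ is *parallel* if each row is a product $\prod_{\nu\in U}K^{(\nu)}(z'_\nu\mid\omega)$.

Let $X=(Z,A)$ have distribution $p$, and let $X'=(Z',A')$ be the next state. The stochastic interaction is

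$$I(p,K)=\sum_{\nu\in V}H(X'_\nu\mid X_\nu)-H(X'\mid X).$$

By (1), $H(X'\mid X)=H(Z'\mid X)+H(A'\mid A)$. Writing $p^\partial$ for the law of $A$, we obtain

$$I(p,K)=J(p,K')+I(p^\partial,K^\partial),\qquad J:=\sum_{\nu\in U}H(Z'_\nu\mid Z_\nu)-h,\qquad h:=H(Z'\mid X). \tag{2}$$

We distinguish three types of local maximizer $(p,K')$.

* **Type (F).** The kernel $K'$ locally maximizes $I$ with $p$ held fixed.
* **Type (S).** The pair locally maximizes $I$ among pairs for which $p$ is stationary under $K$.
* **Type (P).** The pair locally maximizes $I$ among stationary pairs with parallel $K'$.

Type (F) includes every *joint* local maximizer, for which $p$ and $K'$ both vary freely. It therefore covers the theorem of Wennekers & Ay (2005). Type (P) is the subject of their simulations. Our upper bounds use only perturbations that preserve $p^\partial$, so they also hold when $p^\partial$ is prescribed.

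Let $d(\omega)=|\operatorname{supp}K'(\cdot\mid\omega)|$. A *branching state* is a state $\omega\in\operatorname{supp}p$ with $d(\omega)>1$. For $S\subset\operatorname{supp}p$ put

$$B(S)=\sum_{\omega\in S}\bigl(d(\omega)-1\bigr),\qquad B=B(\operatorname{supp}p).$$

The *total branching* $B$ is the number of internal transitions that must be deleted to obtain a deterministic transition table on $\operatorname{supp}p$. Finally, set

$$\eta=\sum_{\nu\in U}(n_\nu-1),\qquad \beta=\sum_{\nu\in U}n_\nu(n_\nu-1),\qquad \kappa=\max_{a,a'}K^\partial(a'\mid a).$$

For binary units $\eta=N$ and $\beta=2N$. For an empty periphery $\kappa=1$. In this notation, the bounds of Wennekers & Ay (2005) are

$$d(\omega)\le1+\eta\quad(\omega\in\operatorname{supp}p),\qquad h\le\ln(1+\eta). \tag{3}$$

## 3 Examples of strongly interacting systems

### 3.1 A driven system with maximal branching

Let $\Omega_\nu=\{0,\dots,n_\nu-1\}$ for $\nu\in U$. Write $\mathbf e_\nu$ for the $\nu$-th unit vector and $\mathbf e_0=\mathbf 0$. Put $\Sigma_0=\{\mathbf 0\}$ and $\Sigma_\nu=\{j\mathbf e_\nu:1\le j<n_\nu\}$.

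The periphery has $2N$ binary units, with states $a=(b,r)\in\{0,1\}^N\times\{0,1\}^N$. The *label* $c(a)$ is $\nu$ if $b=\mathbf e_\nu$ with $\nu\in U$, and is $0$ otherwise. The kernel $K^\partial$ sends $a$ deterministically to $(\mathbf 0,\mathbf e_{c(a)})$.

The distribution $p$ spreads mass $1/(N+1)$ uniformly over each of the sets

$$C_c=\Sigma_c\times\{(\mathbf e_c,\mathbf 0)\},\qquad c=0,\dots,N.$$

From the single state in $C_0$, the system chooses $\nu\in U$ uniformly and moves to a uniform element of $\Sigma_\nu$. From a state in $C_\nu$, it moves to a uniform element of $\Sigma_\nu\cup\{\mathbf 0\}$. These rules determine the marginal kernels $K_\nu(y\mid x)=\Pr(Z'_\nu=y\mid Z_\nu=x)$. At all remaining states we use the row $\prod_\nu K_\nu(z'_\nu\mid z_\nu)$.

This pair is a joint local maximizer, and

$$B=(\eta-1)+\sum_{\nu\in U}(n_\nu-1)^2=\beta-1.$$

### 3.2 A stationary system with large entropy

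Let $k,\ell\ge1$. The input is independent and uniform on $\ell$ symbols, so $\kappa=1/\ell$. The case $\ell=1$ means an empty periphery. Take $N=4k\ell$ binary internal units. Group them into pairs labeled $(i,a,j)$, where $i\in\{0,1\}$, $a$ is an input symbol and $1\le j\le k$. Let $s_{iaj}$ be the internal state in which exactly this pair is active.

On input $a$, the state $\mathbf 0$ moves to $s_{0aj}$ and the all-ones state $\mathbf 1$ moves to $s_{1aj}$, with $j$ uniform in both cases. On any input, the states $s_{0aj}$ move to $\mathbf 1$, and all remaining states move to $\mathbf 0$.

With its unique stationary distribution, this system is of type (S). Half of its steps choose among $k$ targets, so

$$h=\tfrac12\ln k=\tfrac12\ln(\kappa N/4).$$

### 3.3 A parallel system with exponentially many targets

Take $N\ge3$ binary units and no periphery. The first two units form a clock which runs through $00,01,11,10$. When the clock shows $00$, each other unit independently takes the next value $1$ with probability $8/9$. These units keep their values when the clock shows $01$ or $11$, and are reset to $0$ when it shows $10$.

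With its unique stationary distribution, this system is of type (P). The state $\mathbf 0$ has probability $1/4$ and has $2^{N-2}$ targets. With $h_2$ the binary entropy function,

$$h=\tfrac14(N-2)\,h_2(8/9).$$

## 4 Analytical Results

### 4.1 Fixed distributions

For $S\subset\Omega_V$, let $S_\nu\subset\Omega_\nu$ be the set of values that unit $\nu$ takes on $S$.

**THEOREM 4.1.** *Let $(p,K')$ be of type (F), with $N\ge2$ and any periphery. Every non-empty $S\subset\operatorname{supp}p$ satisfies*

$$B(S)\le\sum_{\nu\in U}|S_\nu|\,(n_\nu-1)-1. \tag{4}$$

*In particular $B\le\beta-1$. For every $N\ge2$ and all $n_\nu\ge2$, there are a periphery and a joint local maximizer with $B=\beta-1$.*

Applied to one-element sets, (4) implies (3). The main gain is for large sets. For binary units, summing (3) over all states gives $B\le N2^{|V|}$, whereas Theorem 4.1 gives $B\le2N-1$. The entropy bound improves accordingly.

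**COROLLARY 4.2.** *In the situation of Theorem 4.1, let $p_{\max}=\max_\omega p(\omega)$. Then*

$$h\le\ln\Bigl(1+\min\bigl\{\eta-p_{\max},\ (\beta-1)\,p_{\max}\bigr\}\Bigr).$$

For example, binary units and uniform $p$ give $h\le(2N-1)2^{-|V|}$.

### 4.2 Stationary chains

**THEOREM 4.3.** *Every maximizer of type (S) satisfies $B\le\beta$. No irreducibility assumption on $K$ or $K^\partial$ is needed.*

**COROLLARY 4.4.** *Every maximizer of type (S) satisfies*

$$h\le\ln\Bigl(\tfrac12+\sqrt{\tfrac14+\kappa\beta}\Bigr). \tag{5}$$

*For $N=4k\ell$ binary internal units and independent uniform input on $\ell$ symbols, some maximizer of type (S) comes within $\ln4$ of this bound.*

Since $\beta<\eta(\eta+1)$, the right side of (5) is always smaller than $\ln(1+\eta)$. For bounded alphabets it is at most $\frac12\ln N+O(1)$. It is also at most $\kappa\beta$, so sufficiently unpredictable input makes the internal entropy small.

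Theorem 4.3 has a converse. Let $\partial=\emptyset$, and suppose that $p$ is the unique stationary distribution. The *attractor* is the graph of possible transitions on $\operatorname{supp}p$. Its number of edges exceeds its number of vertices by $B$.

The *skeleton* of a strongly connected graph is obtained by repeatedly replacing a vertex of in-degree and out-degree one, together with its two edges, by a single edge. A cycle ends as one loop. This operation preserves the difference between the numbers of edges and vertices. A *reduced graph* is a finite strongly connected directed multigraph, with loops allowed and at least one edge, which equals its skeleton.

**THEOREM 4.5.** *For each $n\ge2$ there is an $N_0$ such that the following holds whenever $\partial=\emptyset$, $N\ge N_0$ and all $n_\nu\le n$. A reduced graph $G$ is the skeleton of the attractor of a maximizer of type (S) if and only if*

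$$|E(G)|-|V(G)|\le\beta.$$

*The maximizer can be chosen with $I\ge\sum_\nu\ln n_\nu-O(N^{-5})$, where the constant depends only on $n$. If all out-degrees of $G$ are at most two, it can also be chosen parallel.*

Take for $G$ one vertex with $\beta+1$ loops. Then $B=\beta$, and a single state has $\beta+1>\eta+1$ targets. Thus Theorem 4.3 is sharp for large $N$, and the target bound in (3) does not carry over to type (S).

### 4.3 Parallel chains

**THEOREM 4.6.** *Every maximizer of type (P) satisfies*

$$\sum_{\omega\in\operatorname{supp}p}\ \max_{\nu\in U}\Bigl(|\operatorname{supp}K^{(\nu)}(\cdot\mid\omega)|-1\Bigr)\le\beta. \tag{6}$$

*In particular, there are at most $\beta$ branching states, and their total probability is at most $\kappa\beta$. Under the assumptions of Theorem 4.5, exactly $\beta$ branching states can occur. For $N\ge3$ binary units without input, a branching state can have $2^{N-2}$ targets.*

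## 5 Summary and Discussion

Local maximization of stochastic interaction limits the non-determinism of the transition table as a whole. For bounded alphabets, the number of branching states is at most linear in $N$ in all three problems, regardless of the size of the periphery. For types (F) and (S), deleting linearly many internal transitions leaves a table that is deterministic on all states of positive probability.

Ay & Wennekers (2003) observed attractors made of nested deterministic loops. Theorem 4.5 determines which loop structures occur for general kernels in large stationary systems without input. For binary units they are exactly those with at most $2N+1$ independent cycles.

Wennekers & Ay (2005, Section 3.5) report at most linearly many targets per state in their simulations of parallel chains. Section 3.3 shows that this is not true of all local maximizers of that problem, and that the entropy can even grow linearly in $N$. The linear bound does hold for the number of branching states.

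Our constructions show which maximizers exist. They do not show which ones a random search typically finds. The best additive constant in (5) also remains undetermined.

## A Proofs

Put $\psi(t)=t\ln t$ and $H(q)=-\sum_i\psi(q_i)$. We work with the joint law $q(\omega,z')=p(\omega)K'(z'\mid\omega)$. For any array $\delta(\omega,z')$, let $\delta_\nu$ be its marginal on $(z_\nu,z'_\nu)$. The first marginal of $q_\nu$ is the law $p_\nu$ of $Z_\nu$, and

$$J=\sum_{\nu\in U}\bigl[H(q_\nu)-H(p_\nu)\bigr]+H(p)-H(q). \tag{7}$$

### A.1 Two lemmas

The first lemma is the familiar concavity of conditional entropy, with its equality case.

**LEMMA A.1.** *Let $q$ be positive on a finite set $\mathcal E$, let $\delta\in\mathbb R^{\mathcal E}$, and let $\phi$ be a map on $\mathcal E$, with push-forward $\phi_*$. Then*

$$g(t)=H\bigl(\phi_*(q+t\delta)\bigr)-H(q+t\delta)$$

*is convex near $0$. If it has a local maximum at $0$, then it is constant near $0$ and $\delta/q=(\phi_*\delta/\phi_*q)\circ\phi$.*

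PROOF. With $q_t=q+t\delta$,

$$g''(t)=\sum_{\mathcal E}\frac{\delta^2}{q_t}-\sum_{\phi(\mathcal E)}\frac{(\phi_*\delta)^2}{\phi_*q_t}
=\sum_{\mathcal E}q_t\Bigl(\frac{\delta}{q_t}-\frac{\phi_*\delta}{\phi_*q_t}\circ\phi\Bigr)^2\ge0.$$

A convex function is constant near an interior local maximum. In that case every square vanishes at $t=0$. □

For the second lemma, fix a pair $(p_*,K'_*)$ and put $C=\operatorname{supp}p_*$. Call $K'$ *confined* if $\operatorname{supp}K'(\cdot\mid\omega)\subset\operatorname{supp}K'_*(\cdot\mid\omega)$ for all $\omega\in C$. For $K'$ near $K'_*$, define a confined kernel $\bar K'$ by conditioning the row of each $\omega\in C$ on $\operatorname{supp}K'_*(\cdot\mid\omega)$. The other rows are unchanged.

**LEMMA A.2.** *Suppose that all marginals $q_\nu$, $\nu\in U$, of $(p_*,K'_*)$ are strictly positive.*

*(a) All pairs near $(p_*,K'_*)$ satisfy $J(p,K')\le J(p,\bar K')$.*

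*(b) Suppose also that $p_*$ is the unique stationary distribution of $K_*$. If $(p_*,K'_*)$ maximizes $J$ among stationary pairs with confined kernel and $\operatorname{supp}p=C$, then it is of type (S). If $K'_*$ is parallel and the pair maximizes $J$ among the parallel pairs of this kind, then it is of type (P).*

PROOF. Let $\varepsilon_\omega$ be the mass removed from the row of $\omega\in C$, and let $\varepsilon=\max_\omega\varepsilon_\omega$. Then $K'-\bar K'=O(\varepsilon)$. Let $\bar p$ be a distribution with $p-\bar p=O(\varepsilon)$.

The terms $H(Z'_\nu\mid Z_\nu)$ are smooth near $(p_*,K'_*)$, because the $q_\nu$ are positive. Their values at $(p,K')$ and $(\bar p,\bar K')$ therefore differ by $O(\varepsilon)$. For $\omega\in C$, the grouping rule for entropy gives

$$H\bigl(K'(\cdot\mid\omega)\bigr)\ge(1-\varepsilon_\omega)H\bigl(\bar K'(\cdot\mid\omega)\bigr)+\varepsilon_\omega\ln(1/\varepsilon_\omega).$$

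Near $p_*$ we have $p\ge c:=\frac12\min_Cp_*$ on $C$. Hence, in a sufficiently small neighborhood,

$$J(p,K')-J(\bar p,\bar K')\le O(\varepsilon)-c\,\varepsilon\ln(1/\varepsilon)\le0. \tag{8}$$

Taking $\bar p=p$ proves (a).

In (b), the linear equations for stationarity and normalization have full rank at $K_*$. Nearby kernels thus have unique stationary distributions, which depend on the kernel in a Lipschitz manner. So (8) applies to the stationary distributions $p$ and $\bar p$ belonging to $K'$ and $\bar K'$. The set $C$ is closed for the confined chain, and $\bar p$ is close to $p_*$, so $\operatorname{supp}\bar p=C$. It follows that

$$J(p,K')\le J(\bar p,\bar K')\le J(p_*,K'_*).$$

Two disjoint closed sets for $K^\partial$ would give two for $K_*$. Hence $K^\partial$ has only one stationary distribution, and the peripheral term in (2) is constant. This proves the claim for type (S). Conditioning a product distribution on a product set gives a product distribution, so the same argument applies to type (P). □

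### A.2 Upper bounds

PROOF OF INEQUALITY (4). Let $\mathcal E=\operatorname{supp}q$ and $\mathcal E_S=\mathcal E\cap(S\times\Omega_U)$. Let $T$ be the space of arrays $\delta$ supported in $\mathcal E_S$ with $\sum_{z'}\delta(\omega,z')=0$ for all $\omega$. Then $\dim T=B(S)$. Small perturbations in $T$ are admissible and preserve $p$, so $q$ locally maximizes $J$ on $q+T$.

Let $R_\nu$ be the space of matrices supported in $S_\nu\times\Omega_\nu$ with zero row sums. Its dimension is $|S_\nu|(n_\nu-1)$. It suffices to prove that

$$\Phi:T\to\bigoplus_{\nu\in U}R_\nu,\qquad\delta\mapsto(\delta_\nu)_{\nu\in U},$$

is injective but not surjective.

If $\Phi\delta=0$, then (7) gives $J(q+t\delta)=\text{const}-H(q+t\delta)$. This is strictly convex unless $\delta=0$. Hence $\Phi$ is injective. This step is the argument of Wennekers & Ay (2005), applied to all rows in $S$ at once.

Suppose that $\Phi$ is surjective. For each $\nu$, choose $r_\nu\in R_\nu$ with no zero entry in $S_\nu\times\Omega_\nu$. Choose $\delta^{(\nu)}\in T$ whose $\nu$-marginal is $r_\nu$ and whose other marginals vanish. Let $\tilde q$ be any local maximizer of $J$ on $q+T$ that is positive on $\mathcal E$. Then

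$$J(\tilde q+t\delta^{(\nu)})=\text{const}+H(\tilde q_\nu+tr_\nu)-H(\tilde q+t\delta^{(\nu)}).$$

By Lemma A.1, this function is constant near $0$, and

$$\delta^{(\nu)}(\omega,z')=\tilde q(\omega,z')\,\frac{r_\nu(z_\nu,z'_\nu)}{\tilde q_\nu(z_\nu,z'_\nu)}\qquad\text{on }\mathcal E. \tag{9}$$

In particular, $J(q+t\delta^{(2)})$ is constant near $t=0$. For small $t\ne0$, the point $\tilde q=q+t\delta^{(2)}$ is therefore another local maximizer. It satisfies $\tilde q_1=q_1$. Apply (9) with $\nu=1$ to both $q$ and $\tilde q$. Since $r_1$ has no zero entry in $S_1\times\Omega_1$, we get $\tilde q=q$ on $\mathcal E_S$. Thus $\delta^{(2)}=0$, contradicting $r_2\ne0$. □

PROOF OF COROLLARY 4.2. Apply (4) to $S=\{\omega:p(\omega)>t\}$ and integrate over $0\le t<p_{\max}$. This gives

$$\sum_\omega p(\omega)\bigl(d(\omega)-1\bigr)\le\sum_{\nu\in U}(n_\nu-1)\,g_\nu-p_{\max},\qquad g_\nu:=\sum_{x\in\Omega_\nu}\ \max_{\omega:\,\omega_\nu=x}p(\omega).$$

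Here $g_\nu\le\min\{1,n_\nu p_{\max}\}$. By Jensen's inequality, $h\le\sum_\omega p(\omega)\ln d(\omega)\le\ln\sum_\omega p(\omega)d(\omega)$. □

For the stationary problems, let $W_\nu$ be the space of $n_\nu\times n_\nu$ matrices with total sum zero in which each row sum equals the corresponding column sum. These are $n_\nu$ independent conditions, so $W=\bigoplus_{\nu\in U}W_\nu$ has dimension $\beta$.

PROOF OF THEOREM 4.3 AND INEQUALITY (6). By stationarity, $C=\operatorname{supp}p$ is a disjoint union of closed irreducible classes $C_i$. For each $\omega\in C$ define a space $T_\omega\subset\mathbb R^{\Omega_U}$ as follows.

* For type (S), take all vectors supported in $\operatorname{supp}K'(\cdot\mid\omega)$.
* For type (P), choose a unit $\nu$ attaining the maximum in (6). Take all vectors $w\otimes\bigotimes_{\mu\ne\nu}K^{(\mu)}(\cdot\mid\omega)$ with $w$ supported in $\operatorname{supp}K^{(\nu)}(\cdot\mid\omega)$.

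In both cases $T_\omega$ contains the present row, and each probability vector in $T_\omega$ is an admissible row. We must show that $\sum_{\omega\in C}(\dim T_\omega-1)\le\beta$.

Consider arrays with $\delta(\omega,\cdot)\in T_\omega$ for $\omega\in C$ and $\delta(\omega,\cdot)=0$ otherwise. Write $\dot p(\omega)=\sum_{z'}\delta(\omega,z')$. Let $T$ be the subspace defined by $\dot p(C_i)=0$ for all $i$ and

$$\sum_{z,a}\delta\bigl((z,a),z'\bigr)K^\partial(a'\mid a)=\dot p(z',a'),\qquad(z',a')\in C. \tag{10}$$

Outside $C$, both sides of (10) vanish automatically. The sum of the equations (10) over any class $C_i$ is an identity, because all classes are closed. We have therefore imposed at most $|C|$ independent conditions, and

$$\dim T\ge\sum_{\omega\in C}(\dim T_\omega-1).$$

For $\delta\in T$ and small $|t|$, the array $q+t\delta$ is the joint law of an admissible stationary pair near $(p,K')$. The rows outside $C$ are left unchanged.

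This perturbation preserves $p^\partial$. Indeed, restrict $\dot p$ to $C_i$ and project it to $\Omega_\partial$. By (10) the result is $K^\partial$-invariant. It has total mass zero and is supported in the projection of $C_i$, which is a closed irreducible class of $K^\partial$. Hence it vanishes.

Stationarity also gives $\delta_\nu\in W_\nu$ for every $\nu\in U$. Suppose all these marginals vanish. By (2) and (7), the interaction along the perturbation is

$$\text{const}+H(p+t\dot p)-H(q+t\delta).$$

Lemma A.1 yields $\delta(\omega,z')=\dot p(\omega)K'(z'\mid\omega)$. Equation (10) now says that $\dot p$ is $K$-invariant. It has mass zero on each irreducible class, so $\dot p=0$ and $\delta=0$. Thus $T$ embeds in $W$, and $\dim T\le\beta$. □

PROOF OF INEQUALITY (5). The argument is a weighted form of the classical bound of entropy by the logarithm of a spectral radius (Parry, 1964). The estimate for that radius is similar in spirit to the one of Stanley (1987).

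Let $\lambda\ge1$ solve $\lambda(\lambda-1)=\kappa B$, and put $f(\omega)=\lambda+d(\omega)-1$. Fix $\omega=(z,a)\in\operatorname{supp}p$. The states $(z',a')$ that can follow $\omega$ all lie in $\operatorname{supp}p$, so their values of $d-1$ add up to at most $B$. Therefore

$$\sum_{z'\in\operatorname{supp}K'(\cdot\mid\omega)}\ \sum_{a'}K^\partial(a'\mid a)f(z',a')\le\lambda d(\omega)+\kappa B=\lambda f(\omega).$$

Since $X$ and $X'$ have the same law, Jensen's inequality gives

$$h=\mathbb E\ln\frac{f(X')}{K'(Z'\mid X)f(X)}\le\ln\mathbb E\,\frac{f(X')}{K'(Z'\mid X)f(X)}\le\ln\lambda.$$

Now use $B\le\beta$. □

### A.3 The examples

PROOF OF SHARPNESS IN THEOREM 4.1. Let $(p_*,K'_*)$ be the pair of Section 3.1, with support $C=\bigcup_cC_c$. All its marginals $q_\nu$ are positive; for the entry $(0,0)$ this uses $N\ge2$.

For any $p$, put $\pi_c=\Pr(c(A)=c)$. The peripheral transition is deterministic, the next value of $b$ is constant, and the next value of $r_\nu$ is the indicator of $c(A)=\nu$. Consequently

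$$I\le\tilde I:=J+\sum_{\nu\in U}h_2(\pi_\nu),$$

with equality when $p$ is supported in $C$. It suffices to show that $(p_*,K'_*)$ locally maximizes $\tilde I$.

Near this pair, the partial derivatives

$$\frac{\partial J}{\partial p(\omega)}=\sum_{z'}K'(z'\mid\omega)\ln\frac{K'(z'\mid\omega)}{\prod_\nu K_\nu(z'_\nu\mid z_\nu)}$$

are continuous. At $(p_*,K'_*)$ they vanish for $\omega\notin C$. They are positive for $\omega\in C$, being divergences of a row without full support from a strictly positive distribution. Throughout a neighborhood, the derivatives on $C$ therefore exceed those outside $C$.

Starting from a sufficiently close pair, move the mass of each state outside $C$ to a state in $C$ with the same label. This preserves $\pi$ and does not decrease $\tilde I$. By Lemma A.2(a), we may then also assume that $K'$ is confined.

For such a pair, let $\omega_0$ be the state in $C_0$. Put $\alpha_{\nu j}=q(\omega_0,j\mathbf e_\nu)$ for $1\le j<n_\nu$, and $\alpha_\nu=\sum_j\alpha_{\nu j}$. Then $\sum_\nu\alpha_\nu=\pi_0$.

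For $j\ne0$, the event $Z_\nu=j$ identifies a single state of $C$, and at that state $Z'_\nu$ determines $Z'$. Its contributions to $H(Z'_\nu\mid Z_\nu)$ and to $h$ cancel. The event $Z_\nu=0$ contributes

$$\psi(1-\pi_\nu)-\psi(1-\pi_\nu-\alpha_\nu)-\sum_j\psi(\alpha_{\nu j})$$

to $H(Z'_\nu\mid Z_\nu)$, while $\omega_0$ contributes $\psi(\pi_0)-\sum_{\nu,j}\psi(\alpha_{\nu j})$ to $h$. Hence

$$\tilde I=-\sum_{c=0}^N\psi(\pi_c)-\sum_{\nu=1}^N\psi(1-\pi_\nu-\alpha_\nu).$$

The arguments in the two sums add up to $1$ and $N-1$, respectively. By concavity of $-\psi$, the expression is maximal when the arguments within each sum are equal. This is the case at $(p_*,K'_*)$. □

PROOF OF SHARPNESS IN COROLLARY 4.4. In Section 3.2, each state $(\mathbf 0,a)$ can be reached from every state, so the stationary distribution is unique. On its support, a confined kernel only replaces the probabilities $1/k$ by numbers $\theta_{iaj}$ with $\sum_j\theta_{iaj}=1$.

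The state $s_{iaj}$ is visited during a round of four steps with probability $\alpha_{iaj}=\theta_{iaj}/\ell$. Write $\alpha$ for this number. For either unit of the corresponding pair, the transitions $00,01,10,11$ have probabilities

$$q_\nu=\tfrac14\,(2-\alpha,\ 1,\ 1,\ \alpha).$$

These are positive for the given kernel. We have

$$4H(Z'_\nu\mid Z_\nu)=f(\alpha):=\psi(3-\alpha)+\psi(1+\alpha)-\psi(2-\alpha)-\psi(\alpha)$$

and $4h=-\sum\psi(\alpha_{iaj})-2\ln\ell$. Thus

$$4J=2\ln\ell+\sum_{i,a,j}(2f+\psi)(\alpha_{iaj}).$$

On $(0,1]$,

$$(2f+\psi)''(\alpha)=\Bigl(\frac2{3-\alpha}-\frac2{2-\alpha}\Bigr)+\Bigl(\frac2{1+\alpha}-\frac1\alpha\Bigr)<0.$$

The uniform choice of $j$ therefore maximizes $J$, and Lemma A.2(b) shows that the system is of type (S). Finally $\kappa\beta=8k$ and $\frac12+\sqrt{\frac14+8k}<4\sqrt k$, while $h=\ln\sqrt k$. □

PROOF FOR THE EXAMPLE OF SECTION 3.3. Every state leads to $\mathbf 0$, so the stationary distribution is unique. On its support, a confined parallel kernel only replaces $8/9$ by parameters $\theta_\nu$, $\nu\ge3$.

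The clock units have uniform $q_\nu$. In each round, any other unit runs through $0111$ with probability $\theta_\nu$ and through $0000$ otherwise. So

$$q_\nu=\tfrac14\,(4-4\theta_\nu,\ \theta_\nu,\ \theta_\nu,\ 2\theta_\nu),\qquad h=\tfrac14\sum_{\nu\ge3}h_2(\theta_\nu).$$

It follows that $J=2\ln2+\frac14\sum_{\nu\ge3}g(\theta_\nu)$, where

$$g(\theta)=\psi(4-3\theta)-\psi(4-4\theta)+\psi(1-\theta)+\theta\ln\tfrac{27}4,\qquad g'(\theta)=3\ln\frac{12(1-\theta)}{4-3\theta}.$$

The derivative is positive for $\theta<8/9$ and negative for $\theta>8/9$. All $q_\nu$ are positive at $\theta_\nu=8/9$, so Lemma A.2(b) shows that the system is of type (P). □

### A.4 Prescribed attractors

PROOF OF THEOREM 4.5. Necessity follows from Theorem 4.3. For sufficiency, we replace the edges of $G$ by long paths whose single-unit statistics force an optimal chain to use every path.

Let $M=|E(G)|$ and $b=M-|V(G)|\le\beta$. Unless $G$ is a single loop, every vertex has total degree at least three, which gives $M\le3b$. In all cases $M\le3\beta=O(N)$. All constants below depend only on $n$, and all norms are Euclidean.

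*Step 1: target statistics.* Let $\mathcal X$ be the polytope of non-negative circulations $x$ on $G$ with $\sum_ex_e=1$. Choose a simple directed cycle through each edge, add their indicator vectors, and normalize. This gives $x^*\in\mathcal X$ with $x^*_e\ge M^{-2}$ for every $e$.

The real circulations with sum zero form a space $Y$ of dimension $b$. Since $b\le\beta$, there is a linear isometric embedding $\iota:Y\to W$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{E(G)}$ onto $Y$, and let $1_e$ be the unit vector of the edge $e$. Let $u=(u_\nu)$ be the family of uniform distributions on the sets $\Omega_\nu\times\Omega_\nu$. Define

$$w^e=u+\rho\,\iota\Pi(1_e-x^*),\qquad\rho=\frac1{8n^2}.$$

Then

$$\sum_ex_ew^e=u+\rho\,\iota(x-x^*)\qquad(x\in\mathcal X). \tag{11}$$

As $\|1_e-x^*\|\le\sqrt2$, all entries of $w^e_\nu$ lie between $\frac45n_\nu^{-2}$ and $\frac65n_\nu^{-2}$. They sum to one, and the two marginals agree. So $w^e_\nu$ is the law of two consecutive states of a stationary chain on $\Omega_\nu$. Its transition probabilities lie between $2/(3n_\nu)$ and $3/(2n_\nu)\le3/4$.

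*Step 2: embedding a subdivision.* Put $L=N^7$ and subdivide every edge into $L$ steps. Assign independent uniform states in $\Omega_U$ to the original vertices. To the $L-1$ inner positions of each edge $e$, assign a stationary trajectory whose coordinates are independent chains with pair laws $w^e_\nu$. Make all these assignments independently.

There are at most $ML$ positions. Two given positions carry the same state with probability at most $(3/4)^N$, because all one-point and multi-step transition probabilities of each coordinate are at most $3/4$. Let $\sigma$ shift the value of the first unit cyclically. The same bound holds for the event that one position carries the $\sigma$-image of the state at another. Since $ML$ is polynomial in $N$, the probability that any of these coincidences occurs tends to zero.

Let $m^e_\nu$ be the empirical distribution of the $L$ transitions of unit $\nu$ along $e$. Each coordinate kernel is a mixture in which the uniform kernel has weight $2/3$. Indicators of a given transition at inner steps $s$ and $t$ thus have covariance at most $3^{1-|s-t|}$ in absolute value. The first and last steps affect each frequency by $O(1/L)$. Hence every entry of $m^e-w^e$ has mean square $O(1/L)$, and

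$$\mathbb E\sum_e\|m^e-w^e\|^2=O(N^2/L)=O(N^{-5}).$$

By Markov's inequality, for large $N$ there is an assignment without coincidences for which

$$\gamma:=\max_e\|m^e-w^e\|=O(N^{-5/2}). \tag{12}$$

Fix such an assignment.

If all out-degrees are at most two, we modify it as follows. At each vertex with two outgoing edges, replace the first inner state of the second edge by the $\sigma$-image of the first inner state of the first edge. All states remain distinct. Each $m^e$ changes by $O(\sqrt N/L)$, so (12) still holds. The two targets of the vertex now differ in only one unit, so every distribution on them is a product.

*Step 3: optimization on the embedded graph.* A stationary joint law using only the embedded transitions gives mass $x_e/L$ to each step of $e$, for some $x\in\mathcal X$. Conversely, each $x\in\mathcal X$ defines such a law. Its family of marginals is $m(x)=\sum_ex_em^e$, and

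$$J(x)=F(m(x))-h(x),\qquad0\le h(x)\le\frac{\ln M}L.$$

Here $F$ is the sum of the single-unit conditional entropies. The bound on $h$ holds because only original vertices can branch, and their total probability is $1/L$.

If a pair law $m_\nu$ has equal marginals, then

$$H(m_\nu)-\ln n_\nu\le H(Z'_\nu\mid Z_\nu)\le\tfrac12H(m_\nu).$$

So $\ln n_\nu-H(Z'_\nu\mid Z_\nu)$ lies between $\frac12D(m_\nu\|u_\nu)$ and $D(m_\nu\|u_\nu)$, where $D$ is the Kullback–Leibler divergence. Pinsker's inequality and the bound $D\le\chi^2$ give

$$\tfrac14\|m(x)-u\|^2\le F(u)-F(m(x))\le n^2\|m(x)-u\|^2. \tag{13}$$

Let $\hat x$ maximize the continuous function $J$ on $\mathcal X$. By (11) and (12), $\|m(x^*)-u\|\le\gamma$. Hence

$$J(\hat x)\ge J(x^*)\ge F(u)-n^2\gamma^2-\frac{\ln M}L=\sum_\nu\ln n_\nu-O(N^{-5}).$$

Since $F(m(\hat x))\ge J(\hat x)$, inequality (13) yields $\|m(\hat x)-u\|=O(N^{-5/2})$. Using (11) again,

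$$\rho\,\|\hat x-x^*\|\le\|m(\hat x)-u\|+\gamma=O(N^{-5/2}).$$

But $x^*_e\ge M^{-2}$ and $M=O(N)$. For large $N$, uniformly in $G$, all $\hat x_e$ and all entries of $m(\hat x)$ are therefore positive.

On the embedded graph, use the kernel defined by $\hat x$. Send all other states deterministically to one fixed state of that graph. The resulting chain has a unique stationary distribution, and its attractor has skeleton $G$. By the choice of $\hat x$ and Lemma A.2(b), it is of type (S). If the modification in Step 2 was made, the kernel is parallel. □

PROOF OF THEOREM 4.6. Inequality (6) was proved in Section A.2, and each branching state contributes at least one to its left side. Stationarity gives $p(z,a)\le p^\partial(a)\le\kappa$, which bounds the total probability of these states by $\kappa\beta$.

Apply Theorem 4.5 to a directed cycle on $\beta$ vertices with every edge doubled. It gives a parallel maximizer of type (S), hence also of type (P), with exactly $\beta$ branching states. The last assertion is the example of Section 3.3. □
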